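# Gradient-based Flocks Can Lose Cohesion on a Fixed Graph: Finite-time Blow-up for the Three-component System $u_t=\Delta\nabla\Phi(u)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask whether differences of field gradients can replace relative positions in the cohesion rule of a flock when the Hessian of the field is unknown. We consider point agents that steer toward the mean gradient reading of their neighbors, without a safety filter. We construct a smooth, static, strongly concave field in $\mathbb R^3$ in which $n$ agents on a fixed cubic grid graph can enlarge their diameter by a power of $n$. On grids of high dimension, the field can be arbitrarily close to isotropic. In the plane, we obtain unbounded growth on the square grid when the flock travels with a slow, time-varying common velocity. The spatial result comes from a finite-time singularity of the three-component system $u_t=\Delta\nabla\Phi(u)$ with smooth, uniformly convex $\Phi$. Such blow-up is possible in space dimension $N$ exactly when $N\ge3$, and the critical anisotropy has order $N^{-1/2}$.

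## I. Introduction

Cohesion, the first requirement of a flock, asks each agent to steer toward the centroid of its neighbors [2]. With relative positions, this rule obeys a maximum principle: the convex hull of the group cannot grow. That property and its extensions underlie much of consensus theory [3]–[5], and they give bounds that do not depend on the size of the group.

Li and Jayawardhana [1] proposed to dispense with range sensors by comparing readings of the gradient of a strongly concave source field. Gradient differences and distances are equivalent up to constant factors, so they regard the resulting mechanism as a variant of distance-based flocking. Their controllers, however, also use the Hessians of the field. The rule that uses the readings alone is the Laplacian-gradient dynamics of resource allocation [6], here with a common cost and vector states. It converges, but convergence does not bound how far the flock spreads on the way.

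On a fine grid this rule becomes the nonlinear diffusion system $u_t=\Delta\nabla\Phi(u)$. Invariant regions for diffusion systems require special eigenvector conditions [7]. Trokhimtchouk [8] proved everywhere regularity of bounded solutions of this system when $\Phi$ depends only on $|u|$. Singular solutions of more general parabolic systems were found by Stará and John [9] and by Mooney [10]. In those examples the coefficients are not required to form the Hessian of one convex function. To our knowledge, no singular solution was known under that requirement.

In this paper, we show that the analogy between gradients and positions fails for large groups, even when neither the graph nor the field changes in time. The contributions are the following.

1. *Loss of cohesion on a fixed graph:* In a suitable static field in $\mathbb R^3$, on grids of any fixed dimension $N\ge3$, the diameter and the longest link can both grow by a power of $n$.
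2. *Planar travelling flocks:* In a suitable static planar field, a slowly travelling square-grid flock can leave agents behind.
3. *Finite-time blow-up:* For every $N\ge3$, the system $u_t=\Delta\nabla\Phi(u)$ with three components has solutions that start smooth and become unbounded.
4. *Sharp dimension and anisotropy:* The examples have anisotropy $O(N^{-1/2})$. Blow-up is impossible if $N\le2$ or if the anisotropy is below $N^{-1/2}$.

Choosing a singular solution first and fitting a convex function to it afterwards is an idea from the elliptic counterexamples of Šverák and Yan [11] and Mooney and Savin [12]. The reduction to a self-similar profile is also used in [9], [10]. Our extension lemma is in the spirit of Ghomi [13]. The bounds that exclude blow-up adapt known perturbation arguments [14]–[16] and are included to show sharpness.

Section II formulates the problem. Section III states the results for flocks, and Section IV presents the singular solutions. Section V concludes, and the longer proofs are in the appendices.

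## II. Preliminaries and Problem Formulation

### A. Source Field

**Assumption II.1 (Source Signal Field).** The field $J:\mathbb R^m\to\mathbb R$ is smooth, and $\Phi=-J$ satisfies $AI\preceq\nabla^2\Phi\preceq BI$ for some $0<A\le B$.

We call such a $\Phi$ *admissible*. With the best constants $A,B$, its *anisotropy* is $k=(B-A)/(B+A)<1$. The *reading* at a point $p$ is $y=\nabla\Phi(p)$. The map $p\mapsto y$ is bi-Lipschitz, and

$$\langle p-p',y-y'\rangle\ge |y-y'|^2/B. \tag{1}$$

Its inverse is $\nabla\Phi^*$. The Legendre transform $\Phi^*$ is admissible exactly when $\Phi$ is, with the same $k$.

### B. Flocking Topology and Cohesion Rule

The $n=\ell^N$ agents are the vertices of the grid graph $\{1,\dots,\ell\}^N$, with neighbor sets $\mathcal N_i$. The dimension $N$ of the graph need not equal the dimension $m$ of physical space. The agents obey

$$\frac{dp_i}{dT}=\frac1{2N}\sum_{j\in\mathcal N_i}(y_j-y_i)+v(T), \tag{2}$$

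where $v$ is a common velocity. At an interior vertex, the first term is minus the relative gradient vector $\widetilde\mu_i$ of [1]. In the plane, (2) also describes feedback-linearized unicycles whose sensors sit at their offset points.

We write $D(T)$ for the diameter of the flock and $\Lambda(T)$ for the length of its longest link.

### C. Continuum Limit

For $v=0$, the diffusive limit of (2) is

$$u_t=\Delta y,\qquad y=\nabla\Phi(u),\qquad x\in\mathbb R^N. \tag{3}$$

An *entire solution* is a smooth solution on $\mathbb R^N\times[-1,0)$ such that every derivative of $y$ of positive order is bounded on each strip $-1\le t\le t_1<0$. It *blows up* if $\sup_{x,t}|u(x,t)-u(x,-1)|=\infty$.

### D. Problem Formulation

In two cases, readings do as well as positions.

**Proposition II.2 (Size-independent Cohesion).** If $\Phi$ is quadratic, then $D(T)\le\sqrt m\,D(0)$ and $\Lambda(T)\le\sqrt m\,\Lambda(0)$ for every $v$. For general $\Phi$ and $v=0$, the same holds with factor $B/A$ if the sum in (2) is premultiplied by $\nabla^2\Phi(p_i)^{-1}$.

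*Proof.* In the first case, after the common motion is removed, each coordinate in an eigenbasis obeys linear consensus. In the second case the readings do. Linear consensus shrinks the convex hull. On a grid, the differences along parallel edges obey a linear system with nonnegative off-diagonal entries and nonpositive row sums, so their largest norm does not increase. ∎

***Gradient-only Cohesion Problem:*** For a given admissible field, is $D(T)/D(0)$ under (2) bounded independently of the time, the initial configuration and the number of agents?

## III. Loss of Cohesion on a Fixed Graph

### A. Spatial Flocks

**Theorem III.1 (Polynomial Loss of Cohesion).** There is an absolute constant $C_0$ such that, for every $N\ge3$, there exist $\gamma>0$ and an admissible $\Phi$ on $\mathbb R^3$ with $k\le C_0/\sqrt N$ and the following property. For every sufficiently large $\ell$, some nonconstant solution of (2) with $v=0$ satisfies

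$$D(T)> n^\gamma D(0),\qquad \Lambda(T)> n^\gamma\Lambda(0)$$

at some time $T$.

*Proof.* See Appendix D. ∎

The field does not depend on $n$. For $N=3$ each agent has at most six neighbors. Taking $N$ large shows that no positive bound on the anisotropy gives size-independent cohesion on all grid families.

### B. Planar Travelling Flocks

**Theorem III.2 (Planar Loss of Cohesion).** Let $N=m=2$. There exist an admissible $\Phi$ and $c>0$ with the following property. For every sufficiently large $\ell$, there are a non-coincident initial configuration, a time $T$, and a smooth common velocity of fixed direction with $|v|\le n^{-1/7}\Lambda(0)$ on $[0,T]$, such that

$$D(T)> \frac{c\log n}{\log\log n}\,D(0),\qquad \Lambda(T)> n^{1/7}\Lambda(0).$$

Here non-coincident means $D(0)>0$.

*Proof.* See Appendix D. ∎

In this example the field holds the central agents in place while the rest of the flock moves on.

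**Remark III.3 (Scope).** The inequalities are strict, so they persist for nearby initial configurations, including ones in which all agents are distinct. They are worst-case statements about transients, and the exponents are not optimized. They do not contradict the convergence results of [1], which use exact Hessians. Nor do they exclude controllers with barriers or internal states.

## IV. Finite-time Blow-up of the Continuum Flock

### A. Blow-up and Its Threshold

Throughout, we put

$$\xi=\frac{|x|^2}{2N|t|},\qquad \epsilon=\frac2N,\qquad\delta=\sqrt\epsilon,$$

and primes on profiles denote derivatives in $\xi$.

**Theorem IV.1 (Finite-time Blow-up).** Let $N\ge3$. Each of the following holds for some admissible $\Phi$ on $\mathbb R^3$ with $k\le C_0/\sqrt N$.

- **P1.** Equation (3) has an entire solution with $u(0,t)=(1,\delta,0)\log(1/|t|)$.
- **P2.** There are $\mu\in(0,\frac12)$ and smooth profiles $\hat U,\hat Y$ on $[0,\infty)$ such that, on any given ball and for all sufficiently large $R$,
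$$u=R|t|^{-\mu}\hat U(\xi),\qquad y=R|t|^{-\mu}\hat Y(\xi)$$
solve (3) for $-1\le t<0$. Here $\hat U(0)\ne0$, the profile $\hat Y$ is nonconstant, and $|\hat Y^{(j)}|\le C_j(1+\xi)^{-\mu-j}$ for all $j\ge0$.

Both solutions extend smoothly to $t=0$ away from $x=0$. In particular, their initial and boundary values on the unit ball are smooth and bounded.

*Proof.* See Appendix B. ∎

**Theorem IV.2 (Absence of Blow-up).** Let $\Phi$ be admissible on $\mathbb R^m$, for any $m$. If $N\le2$ or $k<1/\sqrt N$, then no entire solution blows up.

*Proof.* See Appendix C. ∎

For $N\ge3$, the infimum of the anisotropies that permit blow-up therefore lies between $N^{-1/2}$ and $C_0N^{-1/2}$.

### B. Design of the Singular Field

We first solve the linear equation $u_t=\Delta y$ and then fit $\Phi$ to the solution. For smooth $P$ on $[0,\infty)$, define

$$\mathcal TP=\frac{P-P(0)}{\xi}+\epsilon P'.$$

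**Lemma IV.3 (Logarithmic Profiles).** If $Y'=P$ and $U'=\mathcal TP$, then $u=P(0)\log(1/|t|)+U(\xi)$ satisfies $u_t=\Delta[Y(\xi)]$.

*Proof.* We have $|t|u_t=P(0)+\xi U'$ and $|t|\Delta[Y(\xi)]=P+\epsilon\xi P'$. ∎

Fitting $\Phi$ will reduce to prescribing the gradient of a convex function along a planar curve. Let $s$ range over $[0,1]$ or $[0,\infty)$, and let dots denote derivatives in $s$. Call a function of $s$ *tame* if it is smooth and its derivatives of every positive order are bounded. For tame planar curves $Z,W$, consider the condition

$$\mathcal B(s_1,s_2):=\int_{s_1}^{s_2}\langle W(s)-W(s_1),\dot Z(s)\rangle\,ds\ \ge\ c\,(s_2-s_1)^2 \tag{4}$$

for some $c>0$ and all $s_1,s_2$, in either order.

**Lemma IV.4 (Convex Interpolation).** If (4) holds, there is an admissible $G$ on $\mathbb R^2$ with $\nabla G(Z)=W$. For the range $[0,1]$, it can be chosen of the form $\frac\lambda2|z|^2-C'$ outside a compact set.

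*Proof.* See Appendix A. ∎

In our applications the first coordinates of $Z$ and $W$ fold back, so they cannot satisfy (4) alone. One more coordinate removes the fold while respecting the equation.

**Lemma IV.5 (Unfolding).** Suppose either (i) $N\ge3$ and $s=\xi/(1+\xi)\in[0,1]$, or (ii) $N=2$ and $s=\log(1+\xi)$. Let $Z_1,W_1$ be tame, and let $I_0$ be a compact interval in the interior of the parameter range. Suppose that, on each of the two components of its complement, $\dot Z_1$ and $\dot W_1$ have a common sign and are bounded away from zero. Then there is $P_2\in C_c^\infty(0,\infty)$ such that (4) holds with $Z_2'=P_2$ and $W_2'=\mathcal TP_2$.

*Proof.* See Appendix A. ∎

## V. Conclusions

In this article, we showed that the equivalence between gradient differences and distances does not carry over to the closed-loop cohesion dynamics. Without Hessian information, a spatial flock on a fixed grid can spread by a power of its size, and its continuum limit can become singular. For the continuum system, the smallest singular space dimension is three and the critical anisotropy has order $N^{-1/2}$. Our planar example needs a common velocity. Whether the diameter of a planar grid flock with $v=0$ obeys a size-independent bound remains open, as does blow-up for (3) with two components.

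## Appendix A: Convex Interpolation and Unfolding

### A. Proof of Lemma IV.4

Put $X=Z-\sigma W$. Replacing $Z$ by $X$ lowers $\mathcal B$ by $\frac\sigma2|W(s_2)-W(s_1)|^2$, so (4) holds for $(X,W)$ if $\sigma>0$ is small. Adding (4) in both orders gives

$$\langle W(s_2)-W(s_1),X(s_2)-X(s_1)\rangle\ge2c(s_2-s_1)^2.$$

Hence $X$ is bi-Lipschitz and $\langle\dot W,\dot X\rangle\ge2c$.

Prolong $X$ and $W$ slightly past the endpoints. In a tube of uniform width, each $z$ has a unique nearest point $X(s)$, with $s=s(z)$ smooth. Define

$$G_0(z)=\int_0^{s}\langle W,\dot X\rangle+\langle W(s),z-X(s)\rangle. \tag{5}$$

Its gradient is $W(s)+\langle\dot W(s),z-X(s)\rangle\nabla s$. Thus $\nabla G_0(X)=W$, and the derivatives of $G_0$ of order at least two are bounded.

Let $G_1=G_0+K|z-X(s)|^2$. On the curve, its tangential second derivative is bounded below by a positive constant, its mixed derivative does not depend on $K$, and its normal second derivative is $2K$. For large $K$, its Hessian is therefore uniformly positive in a thinner tube.

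For small $\eta$, all points $z,z'$ in the $\eta$-neighborhood $\Omega$ of the original curve satisfy

$$G_1(z)\ge G_1(z')+\langle\nabla G_1(z'),z-z'\rangle+2c_1|z-z'|^2 \tag{6}$$

with some $c_1>0$. For pairs closer than a fixed small distance, this follows from the Hessian bound. For the other pairs it follows from (4), because moving both points to the curve changes the Taylor remainder by $O(\eta|z-z'|)$.

Set

$$E(z)=\sup_{z'\in\Omega}\big[G_1(z')+\langle\nabla G_1(z'),z-z'\rangle+c_1|z-z'|^2\big].$$

The supremum is finite, by (6) at one fixed point of $\Omega$ and the linear growth of $\nabla G_1$. Moreover, $E=G_1$ on $\Omega$, and $E-c_1|z|^2$ is convex.

Let $E_r$ be the mollification of $E$ by an even kernel of radius $r$. On the $\eta/2$-neighborhood of the curve, $E_r-E\to0$ uniformly in $C^2$ as $r\to0$. Take a cutoff $\chi$ supported there, with bounded derivatives, equal to one near the curve. For small $r$, the function $\tilde G=E_r+\chi(E-E_r)$ is smooth, has Hessian at least $c_1I$, and satisfies $\nabla\tilde G(X)=W$.

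Define $G$ by $G^*=\tilde G^*+\frac\sigma2|\cdot|^2$. Then $G^*$ is admissible and $\nabla G^*(W)=X+\sigma W=Z$, as required. In the compact case, replace $G$ by a regularized maximum of $G$ and $\frac\lambda2|z|^2-C'$, taking first $\lambda$ and then $C'$ large. ∎

### B. Proof of Lemma IV.5

Choose a compact interval $I_1$ in the interior of the range, with $I_0$ in its interior. Let $P_2=K\xi^{-N/2}\omega(\xi)$, where $\omega$ is smooth and vanishes near zero. Then

$$\mathcal TP_2=\epsilon K\xi^{-N/2}\omega'.$$

Let $\omega$ rise monotonically to one, with $\omega,\omega'>0$ on $I_1$, and stay equal to one until $\xi=L$. Let it then decrease to zero on $[L,L^2]$ with $|\omega'|\le C/(\xi\log L)$. We choose $K$ first and $L$ afterwards.

Let $I$ be the interval between $s_1$ and $s_2$. Then $\mathcal B(s_1,s_2)$ is the integral of $\langle\dot W(s),\dot Z(\tilde s)\rangle$ over one of the two triangles into which the diagonal divides $I^2$. Write $\mathcal B=\mathcal B_1+\mathcal B_+-\mathcal B_-$. Here $\mathcal B_1$ comes from the first coordinate, and $\mathcal B_\pm\ge0$ come from the positive and negative parts of the second.

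If $I$ misses $I_0$, then $\mathcal B_1\ge c|I|^2$. The same holds for all sufficiently long $I$ in case (ii), since the initial part of the range contributes only $O(|I|)$.

Every remaining $I$ meets $I_1$ in an interval of length at least $c|I|$. For these, $\mathcal B_1\ge-C|I|^2$ and $\mathcal B_+\ge cK^2|I|^2$. Thus, for large $K$, we have $\mathcal B_1+\mathcal B_+\ge c|I|^2$ for every $I$, uniformly in $L$.

Finally,

$$\mathcal B_-\le\frac{CK^2}{\log L}\int_{s\in I}(1+\xi)^{-N/2}d\xi\int_{s\in I}(1+\xi)^{-N/2-1}d\xi.$$

In case (ii), each integral is at most $|I|$. In case (i), their product is at most

$$\int_I(1-s)^{-1/2}ds\int_I(1-s)^{1/2}ds\le2|I|^2.$$

A large $L$ now gives (4). ∎

## Appendix B: Proof of Theorem IV.1

We index coordinates by $0,1,2$ and write $y=(y_0,z)$ with $z=(z_1,z_2)$. Put $a=(1,0,0)$ and $b=(1,\delta,0)$.

### A. Profiles for Quadratic Fields

The pair $|t|^{-\mu}\hat U(\xi)$, $|t|^{-\mu}\hat Y(\xi)$ solves $u_t=\Delta y$ exactly when

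$$\mu\hat U+\xi\hat U'=\hat Y'+\epsilon\xi\hat Y''. \tag{7}$$

If $\hat U=M\hat Y$ with $M$ symmetric and positive definite, then (7) is Kummer's equation in each eigendirection. For any vector $\tilde a$, it has the solutions [17, §§13.2, 13.4]

$$\hat Y^{\rm in}={}_1F_1\big(\mu;\tfrac N2;\xi M/\epsilon\big)\tilde a,\qquad \hat Y^{\rm out}=\xi^{-\mu}\big[I+\mu\Theta_\mu(\epsilon M^{-1}/\xi)\big]\tilde a, \tag{8}$$

where

$$\Theta_\mu(X)=\frac1{\Gamma(1+\mu)}\int_0^\infty e^{-r}r^{\mu-1}\big[(I+rX)^{N/2-\mu-1}-I\big]dr.$$

The bracket in $\hat Y^{\rm out}$ is smooth in $M$, in $\mu$ near zero, and in $1/\xi\ge0$.

Take $\tilde a=a$. For the inner and outer solutions use, respectively,

$$M_{\rm in}=\begin{pmatrix}1&\delta&0\\\delta&1+2\epsilon&0\\0&0&1\end{pmatrix},\qquad M_{\rm out}=\begin{pmatrix}1&\delta&0\\\delta&1&0\\0&0&1\end{pmatrix}.$$

Both matrices send $a$ to $b$, and both are positive definite because $N\ge3$. In either case, $P=\partial_\mu\hat Y'|_{\mu=0}$ has last component zero and solves

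$$b+\xi MP=P+\epsilon\xi P'. \tag{9}$$

Comparing coefficients in (9), the zeroth components are

$$q^{\rm in}=1+\xi+\xi^2+O(\xi^3),\qquad q^{\rm out}=-\xi^{-1}-\xi^{-2}+O(\xi^{-3}). \tag{10}$$

Both expansions agree with those of $f=1/(1-\xi)$.

### B. The Folded Profile

Fix a smooth $\chi$ that vanishes on $[-\frac14,\frac14]$ and equals one outside $(-\frac12,\frac12)$. Put

$$\eta=(\xi-1)/\delta,\qquad q^\circ=\chi(\eta)f. \tag{11}$$

Let $\chi_0$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty)$. For small $\tau>0$, set

$$q=q^\circ+\chi_0(\xi/\tau)(q^{\rm in}-f)+\chi_0\big(1/(\tau\xi)\big)(q^{\rm out}-f).$$

Define $Z_1$ and $W_1$, both vanishing at $\xi=0$, by

$$Z_1'=P_1:=\frac{\mathcal Tq-q}{\delta},\qquad W_1'=\mathcal TP_1-\delta\,\mathcal Tq. \tag{12}$$

Then $q(0)=1$ and $P_1(0)=\delta$. On intervals where $q=f$, the identities $f-1=\xi f$ and $f'=f^2$ give

$$\mathcal Tq=f+\epsilon f^2,\qquad Z_1'=\delta f^2,\qquad W_1'=\delta f^2(1-\epsilon+2\epsilon f). \tag{13}$$

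By (10), the two end corrections change $Z_1'$ and $W_1'$ by $O(\xi)$ near zero and by $O(\xi^{-3})$ near infinity. These are relative changes of size $O(\tau)$. Fix $\tau$, depending on $N$, so that they are below $\delta/2$.

In the parameter $s=\xi/(1+\xi)$, the functions $Z_1,W_1$ are smooth on $[0,1]$, by (8). By (13) and $\epsilon<1$, their derivatives are positive near both endpoints.

### C. Proof of P1

Lemmas IV.5 and IV.4 provide $P_2\in C_c^\infty(0,\infty)$ and an admissible $G$ with $\nabla G(Z)=W$. We take $Z(0)=W(0)=0$ and subtract a constant so that $G(0)=0$. Define the admissible function

$$\Phi^*(y)=\tfrac12(y_0+\delta z_1)^2+G(z). \tag{14}$$

Let $P=(q,P_1,P_2)$, so that $P(0)=b$. Put $Y=\int_0^\xi P$ and $y=a\log(1/|t|)+Y(\xi)$. Then

$$u:=\nabla\Phi^*(y)=b\log(1/|t|)+U(\xi),\qquad U(0)=0.$$

By (12),

$$U'=\big(q+\delta P_1,\ \delta(q+\delta P_1)+W_1',\ W_2'\big)=\mathcal TP.$$

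Lemma IV.3 shows that $u$ solves (3).

Near zero and near infinity, $P$ coincides with the inner and outer solutions of (9), because the zeroth row of (9) determines $P_1$ from $q$. For large $\xi$, the reading $y$ is therefore $-a\log|x|^2$ plus a smooth function of $t/|x|^2$. Hence the solution is entire and extends smoothly to $t=0$ for $x\ne0$.

*Anisotropy.* Since $k<1$ always holds, it suffices to treat large $N$. For these we choose $P_2$ and $G$ differently. Fix a nonnegative $\zeta\in C_c^\infty(-1,1)$ that is positive on $[-\frac12,\frac12]$, and take $P_2=\zeta(\eta)/\delta$. Put $V=(W-Z)/\delta$. For $|\eta|\le2$, direct substitution gives

$$\frac{dZ}{d\eta}=(\phi,\zeta),\qquad \phi=\frac{\chi-1}{1+\delta\eta}-\Big(\frac\chi\eta\Big)_\eta,$$

$$\frac{dV}{d\eta}=\Big(\phi_\eta-\frac{\eta\phi+\delta}{1+\delta\eta}+\frac\chi\eta-\delta\phi,\ \ \zeta_\eta-\frac{\eta\zeta}{1+\delta\eta}\Big).$$

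These functions are smooth in $(\eta,\delta)\in[-2,2]\times[0,\frac14]$.

For $|\eta|\ge1$, the curve $Z$ consists of two horizontal segments of length at most two. On them $V_2$ is constant. By (13) and the choice of $\tau$, the slope $dV_1/dZ_1$ is bounded there by an absolute constant.

The curve is regular and embedded: $Z_2$ strictly increases across every parameter interval that meets $|\eta|\le\frac12$, and $Z_1$ does so across every other interval. This remains true at $\delta=0$, and after both segments are prolonged to length three. The curves therefore have tubular neighborhoods of uniform width.

Apply (5) to $(Z,V)$ and multiply by a cutoff. This gives $\Psi\in C_c^\infty(\mathbb R^2)$ with $\nabla\Psi(Z)=V$, $\Psi(0)=0$ and $\|\nabla^2\Psi\|\le C$, uniformly in $N$. On the horizontal segments, (5) is a function of $z_1$ plus a linear function of $z_2$, so the slope bound suffices there.

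Take $G=\frac12|z|^2+\delta\Psi$. Then $\nabla G(Z)=W$, and the Hessian of (14) is $I+O(\delta)$. This proves P1.

### D. Proof of P2

We perturb the logarithmic profile. Write $\hat Y=a+\mu Y$ and $\hat U=b+\mu U$. We seek solutions of

$$b+\mu U+\xi U'=Y'+\epsilon\xi Y'', \tag{15}$$

$$\langle a+\mu Y,U'\rangle=\langle b+\mu U,Y'\rangle. \tag{16}$$

Equation (15) is (7). Equation (16) is the compatibility condition for a $2$-homogeneous $\Phi^*$. The profile of P1 solves both at $\mu=0$. It agrees with the quadratic-field profiles on intervals $[0,\xi_0]$ and $[\xi_1,\infty)$, up to additive constants on the latter.

*Step 1: Potentials.* The solutions of (15) are exactly the pairs

$$Y=b\xi+\xi F'-(1-\mu)F,\qquad U=F'+\epsilon\xi F''. \tag{17}$$

One direction is substitution. For the other, set

$$Q=\frac{U-\epsilon Y'+\epsilon b}{1-\epsilon\mu},\qquad F=\frac{b\xi+\xi Q-Y}{1-\mu}.$$

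Then (15) gives $\mu Q+\xi Q'=Y'-b$, which implies $F'=Q$ and (17). Let $F^*$ be the potential of the profile of P1.

*Step 2: The ends.* Near zero, use $\hat Y^{\rm in}$ with $M_{\rm in}$ and $\tilde a=a$.

Near infinity, take $\alpha,\beta\in\mathbb R^3$. Choose a symmetric matrix $M=M_{\rm out}+O(\mu)$, smooth in the parameters, with $M(a+\mu\alpha)=b+\mu\beta$. Use $\hat Y^{\rm out}$ with this $M$ and $\tilde a=a+\mu\alpha$.

Both families solve (15) and are smooth through $\mu=0$. They solve (16) because the matrices are symmetric. At $\mu=0$, the vectors $\alpha,\beta$ are simply additive constants in $Y,U$. Let $\alpha^*,\beta^*$ be their values for the profile of P1, and put $\alpha=\alpha^*+\sigma_1a$ and $\beta=\beta^*+\sigma_2a$. Call the resulting potentials $F^{\rm in}$ and $F^{\rm out}$.

*Step 3: Matching.* Take a cutoff $\chi_{\rm in}$ supported in $[0,\xi_0)$ and equal to one on $[0,\xi_0/2]$. Take $\chi_{\rm out}$ supported in $(\xi_1,\infty)$ and equal to one on $[2\xi_1,\infty)$. For $j=1,2$, define

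$$F_j=F_j^*+\chi_{\rm in}(F_j^{\rm in}-F_j^*)+\chi_{\rm out}(F_j^{\rm out}-F_j^*),$$

and add $\sigma_3g$ to $F_1$, where $g\in C_c^\infty(\xi_0,\xi_1)$.

Now (16) is a third-order equation for $F_0$, with leading coefficient $\epsilon\xi(1+\mu Y_0)$. For small $(\mu,\sigma)$, solve it on $[\xi_0/4,3\xi_1]$, starting from the data of $F^{\rm in}_0$. Let $\mathcal M(\mu,\sigma)\in\mathbb R^3$ be the difference between $(Y_0,U_0,Y_0')$ and the corresponding outer values at $3\xi_1$. By Step 1, these three numbers determine $(F_0,F_0',F_0'')$.

The map $\mathcal M$ is smooth and $\mathcal M(0,0)=0$. At $\mu=0$, the parameters $\sigma_1,\sigma_2$ shift only its first and second entries, respectively. The parameter $\sigma_3$ changes $Y_0'$ by $\sigma_3r$, where $r$ vanishes at the left endpoint and

$$\epsilon\big(\xi^{N/2}e^{-\xi/\epsilon}r\big)'=\delta\,\xi^{N/2+1}e^{-\xi/\epsilon}g''.$$

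The weight on the right is not affine, so we can choose $g$ with $r(3\xi_1)\ne0$. Then $\partial_\sigma\mathcal M(0,0)$ is invertible, and the implicit function theorem gives a smooth $\sigma(\mu)$ with $\mathcal M=0$.

By uniqueness for the third-order equation, the resulting solution coincides with the inner and outer families near the two endpoints. It therefore extends to a smooth solution of (15)–(16) on $[0,\infty)$. For small $\mu>0$, (8) gives the stated derivative bounds and $\hat Y_0\ge c(1+\xi)^{-\mu}$.

*Step 4: The field.* Define

$$Z_\mu=\frac{(\hat Y_1,\hat Y_2)}{\mu\hat Y_0},\qquad W_\mu=\frac{\big(\hat U_1-\delta(\hat Y_0+\delta\hat Y_1),\ \hat U_2\big)}{\mu\hat Y_0}.$$

The numerators vanish at $\mu=0$, and the factors $\xi^{-\mu}$ cancel near infinity. Thus $Z_\mu,W_\mu$ are smooth in $(s,\mu)$, including $s=1$, and they equal $Z,W$ at $\mu=0$.

Apply (5), with a cutoff, to the data $W_\mu-\nabla G(Z_\mu)$ along $Z_\mu$, and add the result to $G$. We obtain $G_\mu$ with $\nabla G_\mu(Z_\mu)=W_\mu$ and $G_\mu(0)=0$. The difference $G_\mu-G$ is $O(\mu)$ in $C^2$ and is supported in a fixed compact set.

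On $y_0>0$, put

$$\Phi^*_\mu(y)=\tfrac12(y_0+\delta z_1)^2+\mu^2y_0^2\,G_\mu\Big(\frac z{\mu y_0}\Big).$$

By the definition of $W_\mu$, we have $\hat U-\nabla\Phi_\mu^*(\hat Y)=e(\xi)\,a$ for a scalar function $e$, and $e(0)=0$. By homogeneity, $\tilde U=\nabla\Phi^*_\mu(\hat Y)$ satisfies $\langle\hat Y,\tilde U'\rangle=\langle\tilde U,\hat Y'\rangle$. By (16), so does $\hat U$. Subtracting gives $\hat Y_0e'=\hat Y_0'e$. Hence $e\equiv0$ and $\hat U=\nabla\Phi_\mu^*(\hat Y)$.

It remains to extend the field. Write $G_\mu=\frac\lambda2|z|^2-C'+\Psi_\mu$, with $\Psi_\mu$ supported in a fixed compact set. Let $\vartheta(y_0)\in[0,1]$ be smooth, zero for $y_0\le\frac12$ and one for $y_0\ge1$. Define

$$\Phi^*=\tfrac12(y_0+\delta z_1)^2+\tfrac\lambda2|z|^2-C'\mu^2y_0^2+\vartheta(y_0)\,\mu^2y_0^2\,\Psi_\mu\Big(\frac z{\mu y_0}\Big).$$

This function is smooth on $\mathbb R^3$ and equals $\Phi_\mu^*$ for $y_0\ge1$. Uniformly on $\mathbb R^3$,

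$$\nabla^2\Phi^*=bb^\top+\operatorname{diag}\big(0,\ (1-\vartheta)\lambda I+\vartheta\nabla^2G_\mu\big)+O(\mu).$$

It is therefore admissible for small $\mu>0$. For large $N$ we have $\lambda=1$, and a sufficiently small $\mu$ keeps the Hessian equal to $I+O(\delta)$.

Finally, on any given ball, $R|t|^{-\mu}\hat Y_0\ge1$ for $-1\le t<0$ once $R$ is large. There, homogeneity and (7) give (3). The smooth extension to $t=0$ for $x\neq0$ follows from (8). ∎

## Appendix C: Proof of Theorem IV.2

Rescale $x$ and $\Phi$ so that $A+B=2$. With $H=\nabla^2\Phi(u)$, we have

$$y_t-\Delta y=F:=(H-I)\Delta y,\qquad\|H-I\|\le k.$$

### A. The Case $\theta:=k\sqrt N<1$

This case includes $N=1$. Fix $(x_0,t_0)$, put $\tau=t_0-t$, and let $K$ be the backward heat kernel centered at $(x_0,t_0)$. Set

$$E=\int|\nabla y|^2K,\qquad S=\int|\nabla^2y|^2K,\qquad \mathcal L=\Delta-\frac{x-x_0}{2\tau}\cdot\nabla.$$

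We have $\int|F|^2K\le\theta^2S$, and integration by parts gives $\int|\mathcal Ly|^2K=S+E/(2\tau)$. Therefore

$$\frac{dE}{dt}=-2S-2\int\langle F,\mathcal Ly\rangle K\le-2(1-\theta)S+\frac{\theta}{2\tau}E.$$

Multiplying by $\tau^{\theta/2}$ and integrating yields

$$2(1-\theta)\int_{-1}^{t_0}\tau^{\theta/2}S\,dt\le\sup|\nabla y(\cdot,-1)|^2.$$

Also, $\big|\frac d{dt}\int yK\big|=\big|\int FK\big|\le\theta\sqrt S$. By Cauchy–Schwarz, the time integral of this quantity is bounded independently of $(x_0,t_0)$. Since $\int yK\to y(x_0,t_0)$ as $t\to t_0$, and $y(\cdot,-1)$ is Lipschitz, the difference $y(x_0,t_0)-y(x_0,-1)$ is uniformly bounded.

### B. The Case $N=2$

The operator $\Delta(\partial_t-\Delta)^{-1}$ has norm one on $L^2$. It is bounded on $L^q$ for $1<q<\infty$, by the parabolic Calderón–Zygmund theorem. By interpolation, its norm is below $1/k$ for some $q>2$.

Put $\omega=\exp(-\sigma\sqrt{1+|x-x_0|^2})$, $w=\omega\,(y-y(\cdot,-1))$ and $g=w_t-\Delta w$. Then

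$$|g|\le k|\Delta w|+C\sigma(|w|+|\nabla w|)+C\omega.$$

On each strip $-1\le t\le t_1<0$ all the $L^q$ norms are finite, and $\|w\|_q+\|\nabla w\|_q\le C\|g\|_q$. For small $\sigma$ we can absorb the first two terms. This gives $\|g\|_q\le C$, uniformly in $x_0$ and $t_1$.

The planar heat kernel belongs to $L^{q'}$ on strips of bounded duration, because $q'<2$. Hence $w$ is uniformly bounded, and evaluating at $x_0$ completes the proof. ∎

## Appendix D: Proofs of Theorems III.1 and III.2

### A. The Reference Solutions

For Theorem III.1, take the field and the solution of P2.

For Theorem III.2, let $N=2$, so that $\epsilon=\delta=1$. Put $Z_1'=q^\circ$ and $W_1'=\mathcal Tq^\circ$, with $q^\circ$ as in (11). Outside $[\frac12,\frac32]$ these functions equal $f$ and $f+f^2$. Both are positive on $[0,\frac12]$. Both are negative on $[3,\infty)$ and asymptotic to $-1/\xi$.

Lemmas IV.5(ii) and IV.4 now give an admissible $\Phi^*=G$ with $\nabla G(Z)=W$. By Lemma IV.3, the functions $u=W(\xi)$ and $y=Z(\xi)$ satisfy

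$$u_t=\Delta y-e_1/|t|,\qquad y=\nabla\Phi(u),$$

where $e_1=(1,0)$. In this case we set $R=1$ and $\mu=0$.

### B. Comparison with the Grid

Place the agents' labels at the points $x_i$ of a grid centered at the origin, with mesh $h$. Choose

$$h=\frac{(\log\ell)^2}{\ell},\qquad\rho=h^{1/(N+1)},\qquad S=R\rho^{-2\mu}.$$

In the spatial case, take $R$ large enough that P2 holds on a ball containing the grid. The constants below do not depend on $R$ or $\ell$. For $t\le-\rho^2$ and $1\le j\le4$, the profile bounds give $|\nabla^jy|\le CS|t|^{-j/2}$.

Let $u^h$ solve (2) in the time variable $T=2N(t+1)/h^2$, starting from $u_i^h(-1)=u(x_i,-1)$. Take $v=0$ in the spatial case and $v=-h^2e_1/(4|t|)$ in the planar case. Write $(\Delta_hw)_i=h^{-2}\sum_{j\in\mathcal N_i}(w_j-w_i)$, and set

$$e=\nabla\Phi(u^h)-y,\qquad\psi=\int_{-1}^te,\qquad r=\int_{-1}^t(\Delta_hy-\Delta y).$$

The common velocity cancels, so $u^h-u=\Delta_h\psi+r$.

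Use the weights $\omega_i=h^Ne^{-|x_i|}$ and $\omega_{ij}=(\omega_i+\omega_j)/2$, and define

$$\|e\|^2=\sum_i\omega_i|e_i|^2,\qquad \mathcal E=\frac1{2h^2}\sum_{\rm edges}\omega_{ij}|\psi_j-\psi_i|^2.$$

Pair the identity for $u^h-u$ with $\omega e$ and sum by parts. Using (1) and $|\omega_i-\omega_j|\le h\omega_{ij}$, we obtain

$$\frac{d\mathcal E}{dt}+\frac1B\|e\|^2\le\big(\|r\|+C\sqrt{\mathcal E}\big)\|e\|.$$

Young's and Grönwall's inequalities then give $\int\|e\|^2dt\le C\int\|r\|^2dt$ on $[-1,-\rho^2]$.

At interior vertices, Taylor's formula gives $|r_i|\le CSh^2\rho^{-2}$. At boundary vertices $|r_i|\le CSh^{-2}$, but their total weight decays faster than every power of $\ell$. Hence

$$\int_{-1}^{-\rho^2}\|e\|^2dt\le CS^2h^4\rho^{-4}.$$

Since $h^4=\rho^{4N+4}$, there is a time $t_*\in[-2\rho^2,-\rho^2]$ with

$$\|e(t_*)\|^2\le CS^2\rho^{4N-2}=o(S^2\rho^N). \tag{18}$$

### C. Growth of the Flock

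The profile of $y$ is nonconstant. Choose two bounded intervals of values of $\xi$ whose images under it are a positive distance apart. At time $t_*$, each interval corresponds to a shell in $|x|\le C\rho$ that contains at least $c(\rho/h)^N$ vertices.

By (18), each shell contains a vertex at which $|e|=o(S)$. The two corresponding agents are at least $cS$ apart, and they are joined by a path of at most $C\rho/h$ links. Initially $\Lambda(0)\le CRh$. At the flock time $T$ corresponding to $t_*$, we therefore have

$$D(T)\ge cS,\qquad\Lambda(T)\ge c\rho^{-1}\Lambda(0).$$

In the spatial case, $\hat Y$ is bounded, so $D(0)\le CR$ and $D(T)\ge c\rho^{-2\mu}D(0)$. Theorem III.1 follows for any $0<\gamma<2\mu/(N(N+1))$.

In the planar case, $\rho=n^{-1/6+o(1)}$, which gives the bound on $\Lambda(T)$. The initial profile is nonconstant, so $\Lambda(0)\ge ch$. Consequently

$$|v|\le h^2\rho^{-2}\le C\rho\,\Lambda(0)\le n^{-1/7}\Lambda(0)$$

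for large $\ell$.

All initial positions lie within $C\log\log\ell$ of the origin. The interaction terms in (2) sum to zero, so by time $t_*$ the centroid has moved by exactly $\log(1/|t_*|)\ge c\log\ell$. The two agents found above are still within a bounded distance of the origin. Thus $D(T)\ge c\log\ell$ while $D(0)\le C\log\log\ell$, which proves Theorem III.2. ∎
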